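# A Near-Optimal Black-Box Lower Bound on Solver Call Size for Listing Preferred Answer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Nieuwenborgh and Vermeir list the preferred answer sets of an ordered logic program by maintaining a constraint that grows with the answers found. We show that this growth is essentially unavoidable for efficient algorithms that access the program's hard constraints only through a black-box NP solver. For a fixed two-level program with $n$ atoms, and constraints that leave at most $N$ preferred answer sets, $O(nN)$ solver calls of size $O(nN)$ suffice. For every $\varepsilon>0$ and all large $N\ge n$, calls of size $N^{1-\varepsilon}$ force at least $2^{n/\mathrm{polylog}\,N}/(8N)$ calls, even for randomized algorithms with unlimited memory. Consequently, relative to an oracle, preferred answer sets cannot be listed in output-polynomial time with NP queries of polynomial length. The same bounds hold for minimal models and database repairs.

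**Keywords:** answer set programming, preference, enumeration, query complexity

## 1 Introduction

An ordered logic program ranks its rules, and its preferred answer sets resolve conflicts between rules as well as this ranking permits. Van Nieuwenborgh and Vermeir (2006, Section 3.2) give an algorithm that lists them all. Once a preferred answer set has been found, later candidates must have a *witness* against it: a rule that the candidate satisfies, and that the earlier answer set neither satisfies nor compensates for. These requirements accumulate in a constraint.

**Example 1.** Let the atoms $a,b,c$ say that three components are broken. In the program below, lower rules are more preferred, and the bottom line records two observations.

$$
\begin{array}{c}
a\leftarrow\qquad b\leftarrow\qquad c\leftarrow\\ \hline
\neg a\leftarrow\qquad \neg b\leftarrow\qquad \neg c\leftarrow\\ \hline
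\leftarrow\neg a,\neg b\qquad \leftarrow\neg a,\neg c
\end{array}
$$

The preferred answer sets are $\{a,\neg b,\neg c\}$ and $\{\neg a,b,c\}$. A candidate with a witness against the first must satisfy $\neg a\leftarrow$. One with a witness against the second must satisfy $\neg b\leftarrow$ or $\neg c\leftarrow$. No candidate meets both requirements, so the list is complete.

Reasoning with preferred answer sets is $\Sigma_2^P$-hard, yet witnesses allow an NP solver to list them with few calls per answer. The price is that the last call mentions all $N$ answers, and $N$ may be far larger than the program. One might hope to compress the constraint, to split it over many short calls, or to let the solver guess the earlier answers that it needs.

We show that, for an algorithm that treats the hard constraints as a black box, no combination of these ideas reduces the exponent of $N$. We allow arbitrary NP questions about the constraints, including questions that involve many answer sets at once. If their size is at most $N^{1-\varepsilon}$, where $N$ is large and at least the number $n$ of atoms, then $2^{n/\mathrm{polylog}\,N}/(8N)$ of them are needed. This is nearly exponential in $n$ when $N$ is polynomial in $n$.

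Counting the bits in a call does not prove this, since a call of size about $\sqrt N$ can sometimes exclude $N$ answers at once (Example 2). We use random answer sets of several very different cardinalities. Each group hides the larger ones among many non-preferred answer sets. We prove that each group thereby divides, by a polynomial factor, the number of answer sets that a call can usefully guess.

Section 2 defines the model and gives the upper bounds. Section 3 proves the lower bound. Section 4 compares it with earlier work, Section 5 applies it to database repairs, and Section 6 states what remains open. The two combinatorial proofs are in the appendix.

## 2 Listing Answer Sets with a Solver

### 2.1 Preliminaries and Notation

We recall the definitions of Van Nieuwenborgh and Vermeir (2006) for finite programs. We write $\log$ for the binary logarithm.

**Programs.** A *rule* is $l\leftarrow\beta$, or a *constraint* $\leftarrow\beta$, where $l$ is a literal and $\beta$ is a set of literals. An *ordered program* $\langle R,<\rangle$ is a set of rules with a strict partial order. Smaller rules are more preferred.

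**Answer sets.** For a consistent set $M$ of literals, the *reduct* $R_M$ consists of the rules that $M$ satisfies. The set $M$ is an *extended answer set* if it is the least set of literals closed under $R_M$, it satisfies all constraints, and each violated rule $l\leftarrow\beta$ is opposed by a rule $\neg l\leftarrow\beta'$ with $\beta'\cup\{\neg l\}\subseteq M$. In particular, $R_M$ determines $M$.

**Preference.** We write $M\sqsubseteq M'$ if every $\rho'\in R_{M'}\setminus R_M$ has some $\rho\in R_M\setminus R_{M'}$ with $\rho<\rho'$. This is a partial order on extended answer sets, and its minimal elements are the *preferred answer sets*. A rule $\rho'$ for which no such $\rho$ exists is a *witness* of $M'$ against $M$. Thus $M'$ has a witness against $M$ iff $M\not\sqsubseteq M'$.

### 2.2 Calls and Listers

We separate a program into a visible part and a set of hidden constraints, represented by the extended answer sets that they admit.

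**Definition 1.** An *instance* $(P,K)$ consists of an ordered program $P$ and a set $K$ of extended answer sets of $P$. Its preferred answer sets are the $\sqsubseteq$-minimal members of $K$.

The lower bound uses only the following program $P_n$, on a set $\mathcal B$ of $n$ atoms.

$$
\begin{array}{c}
\{a\leftarrow\ \mid a\in\mathcal B\}\\ \hline
\{\neg a\leftarrow\ \mid a\in\mathcal B\}
\end{array}
$$

Its extended answer sets are the total interpretations, which we identify with their sets of true atoms. Then $\sqsubseteq$ is set inclusion. The instance $(P_n,K)$ has the same preferred answer sets as the ordinary program obtained by adding one constraint for each total interpretation outside $K$.

**Definition 2.** A *call* is a disjunction of *terms*, each a conjunction of positive conditions "$M\in K$" and negative conditions "$M\notin K$". The solver answers whether the call is true. A *repertoire* is a set of calls. It has *length* $s$ if it contains at most $2^s$ calls, and *arity* $r$ if every term has at most $r$ conditions. It has *size* $\sigma$ if it has length $\sigma$ and arity $\sigma$.

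Intuitively, the length counts the bits sent to the solver, and the arity counts the interpretations that the solver may guess and check. The number of terms is unrestricted.

For example, consider satisfiability of Boolean circuits with gates that test membership in $K$. Each circuit is a call, with one term for each input and sequence of gate answers leading to acceptance. The circuits written with fewer than $\sigma$ bits form a repertoire of size $\sigma$.

**Definition 3.** An *$(N,Q)$-lister* for $P$ is a randomized algorithm that adaptively makes at most $Q$ calls from a fixed repertoire. Whenever $(P,K)$ has at most $N$ preferred answer sets, it outputs exactly these with probability at least $2/3$.

The algorithm and its repertoire may depend on $P$ and $N$. Its own time and memory are unlimited.

Either resource alone allows efficient listing. Part (a) below is the witness method, run with a solver.

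**Theorem 1.** *Let $P$ have $\nu\ge1$ rules, and let $N\ge1$. There are deterministic $(N,O(\nu N))$-listers for $P$*

*(a) with arity $1$ and length $O(\nu N)$;*

*(b) with arity $N+1$ and length $O(\nu+\log N)$.*

*Proof.* Arrange the rules in a linear extension of $<$. The *rank* of $M$ is the characteristic vector of $R_M$, read as a binary number with the first rule most significant. The rank determines $M$, and a strictly better answer set has larger rank.

(a) Ask whether some $M\in K$ of rank at least $\theta$ has a witness against every answer found so far. If there is none for $\theta=0$, the list is complete. Otherwise, binary search finds the one of largest rank. It is new. It is also preferred, since a better member of $K$ would have the required witnesses by transitivity.

(b) The *volume* of a subset of $K$ is the number of extended answer sets $M'$ of $P$ such that $M\sqsubseteq M'$ for some $M$ in the subset. Let $V_j$ be the largest volume of at most $j$ members of $K$. Adding a missing preferred answer set strictly increases the volume, and the preferred answer sets together have the largest possible volume. Their number is therefore the least $j$ with $V_j=V_{j+1}$, and they form the only subset attaining this $V_j$. Binary search finds each $V_j$, and then the $i$-th largest rank in that subset for each $i$. ∎

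Part (b) is a statement about the model, as volumes need not be efficiently computable. The next example shows that the two resources can also be combined profitably.

**Example 2.** Suppose that all members of $K$ are preferred and that $N=b^2$ of them are known. Divide the ranks into $b$ intervals, each containing $b$ known members. The call "some interval contains $b+1$ members of $K$" is true iff the list is incomplete. It has arity $\sqrt N+1$ and takes $O(\nu\sqrt N)$ bits to describe.

## 3 Short Calls and Missing Answer Sets

### 3.1 Definitions and Basic Results

We first study a monotone abstraction of calls. Fix a nonempty set $X$ of atoms. Lower-case letters such as $x,y,d$ denote subsets of $X$, and capitals such as $A,F,T$ denote finite lists of subsets. We write $+$ for concatenation. A sublist is specified by a set of positions.

**Definition 4.** A *test* is a function $f$ from lists to $\{0,1\}$ such that $f(A)\le f(A')$ whenever every member of $A$ includes some member of $A'$.

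Thus a test ignores the order of a list. Its value cannot decrease when a member is appended or replaced by a subset.

An *$\ell$-sample* is the set of atoms obtained in $\ell$ independent uniform draws from $X$, with replacement. Fix integers $t\ge2$ and $N\ge\max(4,|X|)$, and put

$$k=10\lceil\log N\rceil,\qquad \ell_i=(2k)^i\quad(1\le i\le t),\qquad L=\ell_t .$$

An $\ell_i$-sample is said to have *tier* $i$. Given an integer $\Delta\ge L^2$, put

$$r_i=2L\Delta^{t-i},\qquad \sigma=r_1,\qquad s_i=4^i\sigma,\qquad h=256\,s_t,\qquad m_i=(4\Delta+t-i)\,h. \tag{1}$$

**Definition 5.** A test $f$ *$r$-detects* a set $d$ at $F$ if $f(T+d)=1$ for some sublist $T$ of $F$ with at most $r$ members. It is *$r$-sharp* at $F$ if $f(F)=0$ and it $r$-detects a fresh $L$-sample with probability greater than $1/2$.

Intuitively, a sharp test does the job of the witness constraint. It is false on the known sets but notices most new ones, consulting only $r$ known sets for each.

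The main tool concerns minimal lists that fail a property which random small sets usually preserve.

**Definition 6.** A property of lists with at most $r$ members, called being *safe*, is *$\ell$-extensible* if the following hold.

1. A safe list stays safe when it is reordered or a member is replaced by a superset.
2. If $A$ is safe and $|A|<r$, then $A+x$ is safe with probability at least $7/8$ for an $\ell$-sample $x$.

A list is *critical* if it is unsafe and all its proper sublists are safe.

**Lemma 1.** *Fix an $\ell$-extensible property. Let $Y$ consist of $j$ independent samples, $1\le j\le r$, each made of at least $2k\ell$ draws. Then $Y$ is critical with probability at most $2\,j!\,2^{-kj/2}$.*

The bound loses a factor $2^{-k/2}$ for every member of $Y$, so it survives a union bound over all ways of choosing $j$ sets out of $N$. This lets us remove the lowest tier from a random list while dividing the number of consulted sets by $\Delta$. Repeating the step gives the following theorem.

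**Theorem 2.** *Let $1\le i\le t$. Let $F$ be a list of fewer than $N$ independent samples of prescribed tiers in $\{i,\dots,t\}$, with at least $m_i$ samples of each of these tiers. Then any fixed test is $r_i$-sharp at $F$ with probability at most $2^{-s_i}$.*

### 3.2 Hiding a Preferred Answer Set

Calls differ from tests in having negative conditions. We make these useless by attaching a secret key to every set.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $\gamma$ such that the following holds for all sufficiently large $N$ and all $n\le N$. Every $(N,Q)$-lister for $P_n$ whose repertoire has size $N^{1-\varepsilon}$ satisfies*

$$Q\ \ge\ \frac{2^{\,n/(\log N)^{\gamma}}}{8N}.$$

*Proof.* **Parameters.** Choose $t\ge2$ with $1/t<\varepsilon$. Put $C=2560\,t\,4^t$ and $\Delta=\lfloor(N/(CL))^{1/t}\rfloor$, and use (1). For large $N$,

$$\Delta\ge\max(L^2,t),\qquad \sigma\ge N^{1-\varepsilon},\qquad t\,m_1<5t\Delta h=CL\Delta^t\le N .$$

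Let $\kappa=\lfloor n/(4L)\rfloor$. We prove $Q\ge2^\kappa/(4N)$, which gives the theorem with $\gamma=t+1$. At least one call is always needed, so assume $\kappa\ge1$.

**The instances.** Among the $n$ atoms, choose a set $X$ of $\lceil n/2\rceil$ atoms and $L+2$ further disjoint *zones* of $\kappa$ atoms each, numbered $0,\dots,L+1$. The zone of $x\subseteq X$ is the one numbered $\min(|x|,L+1)$. Independently for every $x\subseteq X$, choose a uniformly random subset of its zone as its *key*.

Let $I(x)$ be the union of $x$, its key, and all zones with smaller numbers than its own. Call the interpretations $I(x)$ *genuine*. By construction,

$$x\subsetneq y\ \text{ and }\ |x|\le L\quad\Longrightarrow\quad I(x)\subsetneq I(y). \tag{2}$$

For a list $A$, put

$$K(A)=\{I(y)\mid y\subseteq X\text{ includes a member of }A\}.$$

Let $F$ contain $m_1$ samples of each tier, and let $p$ be the union of $\kappa$ further $L$-samples $d_1,\dots,d_\kappa$. All samples and keys are independent. We compare

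$$K=K(F)\qquad\text{and}\qquad K'=K\cup\{I(p)\}.$$

By (2), the minimal members of $K$ are among the $I(x)$ with $x$ in $F$. Since $|F|<N$, both instances have at most $N$ preferred answer sets.

The lister is correct on both with probability at least $1/3$. Fix its random choices so that this remains true over the choice of samples and keys. Let $q_1,q_2,\dots$ be its calls on $K$. We bound four events.

**Event 1: $p$ includes a member of $F$.** Since $|p|\le|X|/2$, this has probability at most $N2^{-2k}$. Outside this event, $I(p)$ is minimal in $K'$ and absent from $K$, so the two correct outputs differ.

**Event 2: some call yields a sharp test.** Call a term *clean* if none of its negative conditions mentions a genuine interpretation. For a call $q$, let $f_q(A)=1$ iff some clean term of $q$ is true in $K(A)$. Once the keys are fixed, $f_q$ is a fixed test. By Theorem 2, the probability that $f_q$ is $\sigma$-sharp at $F$ for some $q$ in the repertoire is at most $2^{\sigma-s_1}=2^{-3\sigma}$.

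**Event 3: a selected term is not clean.** Order the terms of each call. If $q_j$ is true in $K$, select its first term true in $K$. If it is true only in $K'$, select its first term true in $K'$.

Condition on $F$, on $p$, and on the keys used in $K$. This determines $q_j$ and its value in $K$. If that value is false, condition also on the key of $p$. The selected term, if there is one, is now determined. Each of its negative conditions can mention a genuine interpretation only by naming a key that is still uniformly random. Hence Event 3 has probability at most $Q\sigma2^{-\kappa}$.

**Event 4: Event 2 fails, and for some $q_j$ that is false in $K$, the test $f_{q_j}$ $\sigma$-detects all of $d_1,\dots,d_\kappa$ at $F$.** Condition on $F$ and all keys. For such a call, $f_{q_j}(F)=0$ and $f_{q_j}$ is not sharp. The $\kappa$ samples are therefore detected independently, each with probability at most $1/2$. Hence Event 4 has probability at most $Q2^{-\kappa}$.

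**Conclusion.** Suppose that the lister is correct on both instances and Events 1–3 fail. Some $q_j$ has different values in $K$ and $K'$. A clean term true in $K$ stays true in $K'$. So $q_j$ is false in $K$ and has a clean term true in $K'$.

For each positive condition of this term that mentions some $I(y)\in K$, choose a member of $F$ included in $y$. This gives a sublist $T$ with $|T|\le\sigma$ and $f_{q_j}(T+p)=1$. Then $f_{q_j}(T+d)=1$ for every $d\subseteq p$, so Event 4 holds. Therefore

$$\tfrac13\ \le\ N2^{-2k}+2^{-3\sigma}+Q(\sigma+1)2^{-\kappa}.$$

For large $N$ the first two terms sum to at most $1/12$, and $\sigma+1\le N$. Thus $Q\ge2^\kappa/(4N)$. ∎

The proof is unchanged if the algorithm receives the preferred answer sets of $K$ as input and only has to decide whether that list is right, as long as its repertoire does not depend on the list.

Theorem 3 also applies to ordinary oracle machines. For a language $O$, let $O_n$ be its words of length $n$, read as interpretations of $P_n$. Let $\mathrm{SAT}^O$ be the satisfiability problem for circuits with $O$-gates, which is $\mathrm{NP}^O$-complete.

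**Corollary 1.** *There is a language $O$ with the following property, where $N_n$ is the number of preferred answer sets of $(P_n,O_n)$. For no integer $e\ge1$ does a deterministic machine list them, for all $n\ge2$, in time $(n+N_n)^e$ using $\mathrm{SAT}^O$ queries of length at most $n^e(N_n+1)^{1-1/e}$.*

*In particular, relative to $O$, NP queries of polynomial length allow neither polynomial delay nor output-polynomial time.*

*Proof.* We diagonalize in the manner of Baker et al. (1975), treating each pair of a machine and an integer $e$ in turn. Choose a large $n$, exceeding the lengths of all words fixed so far, and put $N=n^{4e^2}$. Keep all unfixed words of length other than $n$ outside $O$.

Stop the machine if it exceeds $(n+N)^e$ steps or asks a query longer than $n^e(N+1)^{1-1/e}$. For large $n$, the permitted queries form a repertoire of size $N^{1-1/(2e)}$. Theorem 3 requires $2^{n/\mathrm{polylog}\,n}$ calls, which exceeds $(n+N)^e$. So for some $K$ with at most $N$ minimal members, the machine is stopped or answers incorrectly. Set $O_n=K$ and fix all words of length at most $(n+N)^e$. Later stages do not affect this computation. ∎

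## 4 Relationship to Other Approaches

### 4.1 Enumeration with Oracles

Creignou et al. (2019) developed complexity classes for enumeration with oracles from the polynomial hierarchy. They distinguish queries that are polynomial in the input from queries that may grow with the output. Corollary 1 shows that, relative to an oracle, this distinction matters for listing minimal models. Theorems 1 and 3 further show that the optimal exponent of $N$ in the call size is $1$.

The closest lower bound that we know is due to Ehlers (2015). An algorithm that finds a Pareto front by testing single points for feasibility must test every maximal infeasible point. That argument does not extend to NP calls, since one call can cover exponentially many points.

On the positive side, Klamroth et al. (2015) list $N$ Pareto-optimal points for a fixed number $w\ge2$ of objectives with $O(N^{\lfloor w/2\rfloor})$ short solver calls. In $P_n$ every atom is an objective, so that bound is not output-polynomial here.

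### 4.2 Turing Kernels

Replacing one long NP query by many short ones is the subject of Turing kernelization. Hermelin et al. (2011) developed a completeness theory for it. Fluschnik et al. (2021) give conditional lower bounds for kernels with sublinearly many queries. Theorem 3 allows nearly exponentially many queries and needs no complexity assumption, but it holds only in the black-box model.

### 4.3 Proof Techniques

Example 2 is a form of the census technique (see Kadin 1989). The base case of Theorem 2 is a sensitivity bound in the spirit of the satisfiability coding lemma of Paturi et al. (1999). Such bounds control the product of length and arity, and so stop near size $\sqrt N$.

The induction that passes this point adapts four known ideas:

- Withholding a part of the input that a certificate avoids is cell sampling (Panigrahy et al. 2010).
- Treating a list as accepted when almost all its random extensions are accepted follows Rossman's (2014) form of Razborov's approximation method.
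- Fixing a small exceptional part of the input resembles presampling (Unruh 2007) and the multi-switching lemma (Håstad 2014).
- The exchange of left and right pieces in Lemma 1 is the symmetrization of Vapnik and Chervonenkis (1971).

To our knowledge, Lemma 1 and the reduction of arity through successive tiers are new.

## 5 Application: Listing Database Repairs

Van Nieuwenborgh and Vermeir (2006, Section 5) use ordered programs to compute repairs. A database $D$ is a total interpretation. A *repair* of $D$ with respect to a consistent set of clauses is a model $D'$ of the clauses for which the set of literals $D'\setminus D$ is minimal under inclusion.

**Corollary 2.** *The bound of Theorem 3 holds for listing at most $N$ minimal models of a consistent clause set on $n$ atoms, when the clauses are accessed only through calls about their models. It also holds for listing the repairs of the database in which every atom is false.*

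*Proof.* The sets $K$ and $K'$ in the proof of Theorem 3 are nonempty, so each is the set of models of a consistent clause set. For the stated database, $D'\setminus D$ is the set of true atoms of $D'$. Repairs, minimal models and preferred answer sets therefore coincide. ∎

## 6 Conclusions and Directions for Further Research

In the black-box model, listing $N$ preferred answer sets with polynomially many calls requires either calls described by nearly $N$ bits or calls that inspect nearly $N$ interpretations. Each resource suffices alone. The witness constraint thus has the best possible exponent of $N$, already for programs with two preference levels.

Our bounds say nothing about algorithms that analyze the text of the constraints. An unconditional extension to them would imply $\mathrm P\neq\mathrm{NP}$, and it would be interesting to obtain one from a standard assumption. Within the model, it remains open whether $N^{1-\varepsilon}$ can be replaced by $N/\mathrm{polylog}\,N$, and whether the number of calls in Theorem 3 can be raised to $2^{\Omega(n)}$ for polynomial $N$.

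## Appendix: Proofs

**Lemma 1.** *Fix an $\ell$-extensible property. Let $Y$ consist of $j$ independent samples, $1\le j\le r$, each made of at least $2k\ell$ draws. Then $Y$ is critical with probability at most $2\,j!\,2^{-kj/2}$.*

*Proof.* Write $Y=(y_1,\dots,y_j)$. Cut the first $2k\ell$ draws of each $y_e$ into $2k$ *pieces* of $\ell$ draws. Arrange them in $k$ pairs, each with a *left* and a *right* piece. The pieces are independent $\ell$-samples, and each is a subset of $y_e$.

For $U\subseteq\{1,\dots,j\}$, consider the following greedy procedure. Start with the list $(y_u)_{u\in U}$, and stop at once if it is unsafe. Visit the indices $e\notin U$ in increasing order. At $e$, append the first left piece of $y_e$ that keeps the list safe, and stop if there is none.

If the procedure reaches $e$, let $B(U,e)$ be the family of sets whose addition at that moment would make the list unsafe. Otherwise let $B(U,e)$ be empty. Two facts follow.

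- The family $B(U,e)$ is determined by the sets $y_u$ with $u\in U$ and the left pieces of the $y_{e'}$ with $e'<e$.
- A fresh $\ell$-sample belongs to $B(U,e)$ with probability at most $1/8$.

Suppose that $Y$ is critical and that $U$ omits some index. The starting list is safe. The procedure cannot finish, since enlarging the appended pieces would show that $Y$ is safe. So for some $e\notin U$, all left pieces of $y_e$ lie in $B(U,e)$.

Apply this with $U=\emptyset$, add the resulting $e$ to $U$, and repeat. We obtain an ordering $\pi$ of the indices for which the following event $E_\pi$ holds:

> For every $e$, all left pieces of $y_e$ lie in $B_e=B(U_e,e)$, where $U_e$ is the set of indices before $e$ in $\pi$.

It suffices to show $\Pr[E_\pi]\le2\cdot2^{-kj/2}$ for each fixed $\pi$. Let $V$ count, over all $e$, the right pieces of $y_e$ that lie in $B_e$. We reveal the randomness in two different orders.

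First, condition on all draws outside the right pieces, and reveal the right pieces in the order $\pi$. Then $B_e$ is known before the right pieces of $y_e$ are revealed. Each of them lies in $B_e$ with conditional probability at most $1/8$. Hence

$$\Pr[V\ge kj/2]\le2^{kj}\,8^{-kj/2}=2^{-kj/2}.$$

Second, make all draws first and then let a fair coin for each pair decide which piece is the left one. This leaves the distribution unchanged, and the sets $y_e$ do not depend on the coins. Toss the coins in the order $e=1,\dots,j$. Then $B_e$ is known before the coins of $y_e$ are tossed.

Call a pair of $y_e$ *split* if exactly one of its pieces lies in $B_e$. Whether a pair is split is known before its coin is tossed. On $E_\pi$ there are $kj-V$ split pairs, and each of their coins puts the piece in $B_e$ on the left. Considering the first $kj/2$ split pairs gives

$$\Pr[E_\pi\text{ and }V<kj/2]\le2^{-kj/2}.$$

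Adding the two bounds and summing over $\pi$ proves the lemma. ∎

**Theorem 2.** *Let $1\le i\le t$. Let $F$ be a list of fewer than $N$ independent samples of prescribed tiers in $\{i,\dots,t\}$, with at least $m_i$ samples of each of these tiers. Then any fixed test is $r_i$-sharp at $F$ with probability at most $2^{-s_i}$.*

*Proof.* We use downward induction on $i$. Let $f$ be the test.

**Base case.** For $i=t$ we have $r_t=2L$. Fix $2L+1$ disjoint blocks of $Lh$ positions of $F$, which is possible because $\Delta\ge L^2$. For a block $J$, let $F^J$ be $F$ without $J$, and put $B_J=\{d\mid f(F^J+d)=1\}$.

A sublist with at most $2L$ members misses some block, so every detected set lies in some $B_J$. If $f$ is sharp, some $B_J$ therefore contains an $L$-sample with probability at least $1/(6L)$. Since $f(F)=0$, all $Lh$ samples in $J$ lie outside $B_J$. They are independent of $B_J$, so $f$ is sharp with probability at most

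$$(2L+1)\exp(-h/6)\le2^{-s_t}.$$

**Inductive step.** Let $i<t$. Write $F=S+G$, where $S$ consists of the samples of tier $i$. Put

$$g=r_{i+1}/2=r_i/(2\Delta),\qquad \tau=2^{-2s_i}.$$

Note that $g\ge L$ and that $g$ divides $h$.

*Step 1: withholding part of tier $i$.* Fix $2r_i$ disjoint blocks of $h/g$ positions of $S$. They take up $4\Delta h\le m_i$ positions. Let $\mathcal J$ consist of all unions of $g$ blocks. Each $J\in\mathcal J$ has $h$ positions, and every sublist of $F$ with at most $r_i$ members misses some $J\in\mathcal J$. Since $\Delta\ge\log N$, we have $|\mathcal J|\le N^g\le2^\sigma$.

Let $S^J$ be $S$ without $J$. For a list $H_a$ of $a$ fresh samples of tier $i$, define

$$\Phi^J_a(A)=\Pr_{H_a}\,[\,f(S^J+A+H_a)=0\,].$$

This quantity is nonincreasing in $a$. Given $S^J$ and $G$, the probability that $f(F)=0$ is exactly $\Phi^J_h(G)$. Hence

$$\Pr\,[\,f(F)=0\text{ and }\Phi_h^J(G)<\tau\text{ for some }J\in\mathcal J\,]\le2^{\sigma}\tau. \tag{3}$$

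*Step 2: an extensible property.* Fix $S$, a list $Z$, some $J\in\mathcal J$ and a set $d$. Call a list $A$ with $j\le r_i$ members *$(Z,J,d)$-safe* if

$$\Phi^J_{h-j}(Z+d+A)\ge\tau2^{-j}.$$

We claim that this property is $\ell_i$-extensible. The first condition of Definition 6 holds because $f$ is a test.

For the second, let $A$ be safe with $j<r_i$ members. Put $a=h-j$ and $\varphi=\Phi_a^J(Z+d+A)$. Then $a\ge255s_i$ and $\varphi\ge2^{-3s_i}$. Let $B$ be the family of sets $x$ for which $A+x$ is unsafe, and let $\mu$ be the probability that an $\ell_i$-sample lies in $B$. Every $x\in B$ satisfies

$$\Phi^J_{a-1}(Z+d+A+x)<\varphi/2 .$$

Let $W$ count the members of $H_a$ that lie in $B$. Conditioned on the event $f(S^J+Z+d+A+H_a)=0$, which has probability $\varphi$, each member lies in $B$ with probability at most $\mu/2$. The conditional mean of $W$ is thus at most $a\mu/2$. Jensen's inequality gives

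$$\varphi\exp(-a\mu/2)\ \le\ \mathbb E[\exp(-W)]\ =\ \bigl(1-(1-\exp(-1))\mu\bigr)^a\ \le\ \exp(-5a\mu/8).$$

Hence $\mu\le8\ln(1/\varphi)/a\le24/255<1/8$, proving the claim.

*Step 3: removing long critical lists.* Start with $Z$ empty. Look for some $J\in\mathcal J$, a possible value $d$ of an $L$-sample, and a sublist $Y$ of $G-Z$ such that $r_{i+1}<|Y|\le r_i$ and $Y$ is critical for $(Z,J,d)$-safety. If they exist, add $Y$ to $Z$ and repeat. We show that the final $Z$ is almost always short.

Fix in advance a sequence of choices of $J$, $d$ and pairwise disjoint position sets for $Y$. At any stage, the safety property is determined by $S$ and the samples in the earlier position sets. The samples in the current position set are independent of these, and each has at least $2k\ell_i$ draws. So Lemma 1 applies conditionally at every stage.

A stage with $|Y|=j$ has at most $N^gN^LN^j/j!$ choices. Since $g+L\le r_{i+1}\le j-1$, their total contribution is at most

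$$N^{g+L}\,\frac{N^j}{j!}\cdot2\,j!\,2^{-kj/2}\ \le\ N^{2j}N^{-5j}\ =\ N^{-3j}.$$

There are at most $2^u$ sequences of stage sizes with sum $u$. Thus $|Z|=u$ has probability at most $2^uN^{-3u}\le2^{-u}N^{-2u}$. With $u_0=s_i/\log N$, we obtain

$$\Pr[\,|Z|>u_0\,]\le N^{-2u_0}=2^{-2s_i}. \tag{4}$$

*Step 4: a test for the higher tiers.* Define

$$f_Z(A)=1\quad\text{iff}\quad\Phi^J_h(Z+A)<\tau\ \text{ for some }J\in\mathcal J .$$

This is a test, and it is determined by $S$ and $Z$. Suppose that $f$ is $r_i$-sharp at $F$ and that the event in (3) fails. We show that, for the final $Z$, the test $f_Z$ is $r_{i+1}$-sharp at $G-Z$.

First, $\Phi^J_h(G)\ge\tau$ for all $J$, so $f_Z(G-Z)=0$.

Next, let $d$ be a possible value of an $L$-sample that $f$ $r_i$-detects by means of $T$. Choose $J\in\mathcal J$ missed by $T$, and let $T'$ be the part of $T$ in $G-Z$. Then $f(S^J+Z+d+T')=1$, so $T'$ is $(Z,J,d)$-unsafe. It contains a critical sublist $Y$, possibly empty. Step 3 has terminated, so $|Y|\le r_{i+1}$. Moreover,

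$$\Phi_h^J(Z+d+Y)\le\Phi^J_{h-|Y|}(Z+d+Y)<\tau .$$

Hence $f_Z(Y+d)=1$, and $f_Z$ $r_{i+1}$-detects $d$ at $G-Z$, as required.

*Step 5: applying the induction hypothesis.* There are at most $N^{u_0}=2^{s_i}$ sets of at most $u_0$ positions of $G$. Fix one, and condition only on $S$ and on the samples $Z$ in those positions. Then $f_Z$ is a fixed test. The list $G-Z$ consists of independent samples, with at least $m_i-h=m_{i+1}$ of each tier above $i$. By induction, $f_Z$ is $r_{i+1}$-sharp at $G-Z$ with probability at most $2^{-s_{i+1}}=2^{-4s_i}$.

Summing over the position sets and adding (3) and (4), the probability that $f$ is $r_i$-sharp at $F$ is at most

$$2^{-3s_i}+2^{\sigma-2s_i}+2^{-2s_i}\ \le\ 2^{-s_i}.\qquad ∎$$
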